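\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,etoolbox}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{coro}[defi]{Corollary}
\newtheorem{lemma}[defi]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[defi]{Example}
\newtheorem{rmk}[defi]{Remark}
\AtEndEnvironment{ex}{\hfill\ensuremath{\diamond}}
\AtEndEnvironment{rmk}{\hfill\ensuremath{\diamond}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\mc}{\mathcal}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\ve}{\varepsilon}
\newcommand{\di}{{\rm d}}
\newcommand{\KL}{\mathrm{KL}}
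\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\xrightarrow[N\to\infty]{\mathscr L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ker}{Ker}
\allowdisplaybreaks

\begin{document}

\title{\textsc{\Large\textbf{Efficient Estimation of Nonlinear Observables\\ by Mean Field Neural Network Training}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field central limit theorems compare an observable of a trained network with its infinite-width value at a fixed time. A confidence interval requires a comparison with the true value. We prove limit theorems centered at the true value for shallow networks with a smooth activation and a compact parameter space. The network has width $N$, starts from arbitrary weights, and is trained by one-pass stochastic gradient descent for $n=N^{2-\delta}$ steps, with $\delta$ small, after a much shorter annealing stage. We assume that the risk has a minimizer with a smooth positive density satisfying a H\"older identifiability condition. This holds, for instance, for $\tanh$ networks on the sphere and every teacher with a positive analytic density. No spectral gap is assumed, and nothing is assumed about the mean field trajectory.

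We show that the average of a regular nonlinear observable along the run is asymptotically normal at the rate $\sqrt n$, far beyond the mean field rate $\sqrt N$. Under Gaussian label noise it attains the semiparametric efficiency bound, without any debiasing. We also show that the last iterate fluctuates around the true function at the rate $\sqrt N$. For homoscedastic labels, its covariance is an explicit multiple of the learned tangent kernel. Both results give asymptotically exact confidence intervals from a single run. We apply them to the estimation of a thermal diffusivity.
\end{abstract}

\smallskip
{\footnotesize \textbf{Mathematics Subject Classification (MSC2020):} 68T07, 62G20, 62L20, 60F05.}

\section{Introduction}

We study a network with one hidden layer of $N$ neurons, trained by stochastic gradient descent (SGD) on independent samples $(x_k,y_k)$ of a law $\pi$. If $\mu_k$ is the empirical distribution of its parameters at step $k$, its prediction is $g_k:=g_{\mu_k}$, where
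\[
 g_\mu(x):=\langle\sigma(\cdot,x),\mu\rangle
\]
and $\sigma$ is the activation function. The large-width limit of $\mu_{\lfloor Nt\rfloor}$ is a deterministic measure $\bar\mu_t$, see the works by L.Chizat \& F.Bach~\cite{CB}, by S.Mei, A.Montanari \& P.-M.Nguyen~\cite{MMN} and by G.Rotskoff \& E.Vanden-Eijnden~\cite{RV}. The fluctuations around it were obtained by J.Sirignano \& K.Spiliopoulos~\cite{SS} and by A.Descours, A.Guillin, M.Michel \& B.Nectoux~\cite{DGMN}, and their Gaussian law was computed in~\cite{DGLMNS}.

Our starting point is the work by A.Descours \& G.Lacour~\cite{DL}. They prove that $\sqrt N\,(Q(\mu_{\lfloor Nt\rfloor})-Q(\bar\mu_t))$ is asymptotically Gaussian for differentiable observables $Q$, and they characterize the quantities that factor through a given observation. Their motivating example is the diffusivity of a material, computed from a network fitted to temperature measurements.

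In that example, $Q(\bar\mu_t)$ is not the diffusivity of the material. It depends on the initialization and on the training time, and at fixed $t$ its error does not vanish as $N$ grows. Two questions therefore remain. Is the observable of a trained network asymptotically normal around the \emph{true} value? If so, could another method do better with the same data? Under the assumptions below, the answer to the first question is yes, and the answer to the second is no.

Let us describe the setting, whose details are given in Sections~\ref{sec:dynamics} and~\ref{ssec:assumptions}. The parameters live on a closed manifold $\W$, such as a torus or a sphere. The learning rate has the mean field scaling $\alpha/N$. The exploration noise is lowered geometrically during a first stage of $O(N^{6/5}\log N)$ steps. It is then switched off, and plain SGD runs for
\[
 n:=\lfloor N^{2-\delta}\rfloor
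\]
steps, indexed by $k=0,\dots,n-1$. We assume that the quadratic risk has a minimizer $\mu_*=e^h\,\di w$ with $h$ smooth, and that $\langle h,\mu\rangle$ is a $\theta$-H\"older function of $g_\mu$. We write $g_*:=g_{\mu_*}$, $e:=y-g_*(x)$ and $e_k:=y_k-g_*(x_k)$. In a well specified model, $g_*$ is the regression function. The input law is $\pi_X$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(\pi_X)$.

The data carry information about $\mu$ only through $g_\mu$. We therefore consider observables that factor through the network function.

\begin{defi}[Regular observable]\label{def:regular}
A measurable map $Q:\mc P(\W)\to\R^\ell$ is regular if there exist a weak neighborhood $\mc U$ of $\mu_*$ and distributions $\zeta_1,\dots,\zeta_\ell$ on $\W$ with zero total mass such that the following holds. On $\mc U$, the value $Q(\mu)$ depends only on $g_\mu\in L^2(\pi_X)$, and for every $p\in(1,2)$,
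\[
 \big|Q(\mu)-Q(\mu_*)-(\psi,g_\mu-g_*)\big|\le C_p\|g_\mu-g_*\|^p,
 \qquad \psi:=(g_{\zeta_1},\dots,g_{\zeta_\ell}).
\]
We call $\psi$ the representer of $Q$.
\end{defi}

The functions $g_\zeta$ are dense in the closed span of the differences $g_\mu-g_*$. Our main result concerns the plain average
\[
 \widehat Q_n:=\frac1n\sum_{k=0}^{n-1}Q(\mu_k).
\]

\begin{thm}[Efficiency of mean field training]\label{thm:efficiency}
Assume \ref{ass:data}--\ref{ass:target} and let $0<\delta\le\theta/30$. For every initialization, every regular observable $Q$ and every $\eta>0$,
\begin{equation}\label{eq:linear}
 \sqrt n\,\big(\widehat Q_n-Q(\mu_*)\big)=\frac1{\sqrt n}\sum_{k=0}^{n-1}\psi(x_k)\,e_k+O_\P\big(N^{-\delta/2+\eta}\big).
\end{equation}
In particular,
\[
 \sqrt n\,\big(\widehat Q_n-Q(\mu_*)\big)\law\mc N(0,\Sigma),\qquad
 \Sigma:=\E\big[e^2\,\psi(x)\psi(x)^T\big].
\]
Suppose in addition that $e\sim\mc N(0,s^2)$ is independent of $x$, with $s>0$. Then $\widehat Q_n$ is asymptotically efficient at $\mu_*$ in the model $\{y=g_\mu(x)+e:\mu\in\mc U\}$. That is, it is a regular estimator in the sense of H\'ajek, and the limit law of every regular estimator is the convolution of $\mc N(0,\Sigma)$ with some probability measure.
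\end{thm}

The algorithm does not depend on $Q$, so the same run is efficient for every regular observable. This is a form of the plug-in property of P.Bickel \& Y.Ritov~\cite{BR}. The covariance $\Sigma$ involves neither the learning rate nor the initialization. The width is only slightly larger than $\sqrt n$, and the error $n^{-1/2}\approx N^{-1+\delta/2}$ is almost the square of the mean field fluctuation scale.

Our second result describes a single iterate. It is the counterpart of~\cite[Theorem~1]{DL} centered at the true value, and it needs no condition on a representer. Let $\Theta$ be the tangent kernel of A.Jacot, F.Gabriel \& C.Hongler~\cite{JGH}, evaluated at the learned measure:
\[
 \Theta(x,x'):=\int_\W\nabla\sigma(w,x)\cdot\nabla\sigma(w,x')\,\di\mu_*(w).
\]
Let $\kappa_i$ be its positive eigenvalues as an operator on $L^2(\pi_X)$, with orthonormal eigenfunctions $f_i$. We say that the design is \emph{smooth} if the input space $\mc X$ is a closed manifold or the closure of a bounded Lipschitz domain, $\sigma$ is smooth on $\W\times\mc X$, and $\pi_X$ dominates a positive multiple of the volume.

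\begin{thm}[Fluctuations around the true function]\label{thm:last}
Assume \ref{ass:data}--\ref{ass:target} and let $0<\delta\le\theta/30$. Let $E=L^2(\pi_X)$, or let $E=C^m(\mc X)$ for any $m\ge0$ if the design is smooth. For every initialization and every deterministic $k=k(N)\in[n/2,n]$, the measure $\mu_k$ converges weakly to $\mu_*$ in probability, and
\[
 \sqrt N\,(g_k-g_*)\law G\quad\text{in }E.
\]
Here $G$ is the centered Gaussian element of the closed span of the $f_i$ with
\begin{equation}\label{eq:covG}
 \E\big[(G,f_i)(G,f_j)\big]=\alpha\,\frac{\kappa_i\kappa_j}{\kappa_i+\kappa_j}\,\E\big[e^2f_i(x)f_j(x)\big].
\end{equation}
If $\E[e^2\,|\,x]=s^2$ is constant, the covariance kernel of $G$ is $\frac{\alpha s^2}{2}\Theta$. For every $F:E\to\R^\ell$ that is Fr\'echet differentiable at $g_*$, the vector $\sqrt N(F(g_k)-F(g_*))$ converges in law to $DF(g_*)G$.
\end{thm}

At a fixed time, evaluating the variance requires an ensemble of networks or the solution of a backward transport equation~\cite{DGLMNS,DL}. Here one run is enough. The first item below is the method of batch means, see the work by P.Glynn \& D.Iglehart~\cite{GI}.

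\begin{coro}[Confidence intervals from one run]\label{coro:ci}
Assume \ref{ass:data}--\ref{ass:target} and let $0<\delta\le\theta/30$.
\begin{enumerate}[label=(\roman*)]
\item Let $Q$ be scalar and regular, with $\Sigma>0$. Fix $b\ge2$ and cut $\{0,\dots,n-1\}$ into $b$ consecutive blocks whose lengths differ by at most one. Let $\bar Q$ and $\widehat S^2$ be the sample mean and the unbiased sample variance of the $b$ block averages of $Q(\mu_k)$. Then $\sqrt b\,(\bar Q-Q(\mu_*))/\widehat S$ converges to Student's law with $b-1$ degrees of freedom.
\item Let the design be smooth and $\E[e^2\,|\,x]=s^2>0$. Set $\hat s^2:=n^{-1}\sum_{k=0}^{n-1}(y_k-g_k(x_k))^2$ and $\widehat\Theta(x):=\langle|\nabla\sigma(\cdot,x)|^2,\mu_n\rangle$. At every $x$ with $\Theta(x,x)>0$,
\[
 \sqrt{\frac{2N}{\alpha\,\hat s^2\,\widehat\Theta(x)}}\;\big(g_n(x)-g_*(x)\big)\law\mc N(0,1).
\]
\end{enumerate}
\end{coro}

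These results are related to three lines of work. The first concerns long training times. Z.Chen, G.Rotskoff, J.Bruna \& E.Vanden-Eijnden~\cite{CRBV} study gradient flow fluctuations when $t\to\infty$ after $N\to\infty$, following~\cite{RV}. A.Guillin, B.Nectoux \& P.Stos~\cite{GNS} prove uniform-in-time concentration for regularized SGD. M.Glasgow \& J.Bruna~\cite{GB} bound the finite-width error uniformly in time, assuming that the mean field loss decays fast enough. L.Chizat, M.Colombo, R.Colombo \& X.Fern\'andez-Real~\cite{CCCF} prove local polynomial decay of the loss for finitely smoothing kernels. These works do not give a limit law around the true value when width and time grow together.

The second line is the efficiency of averaged stochastic approximation, due to D.Ruppert~\cite{Ru} and to B.Polyak \& A.Juditsky~\cite{PJ}. It was extended to manifolds of minimizers by S.Dereich \& S.Kassing~\cite{DK}, while the law of a single iterate with a small constant step goes back to G.Pflug~\cite{Pf}. These theorems are set in a fixed dimension, with a Hessian that is nondegenerate transversally to the minimizers. Here the dimension grows, and the eigenvalues $\kappa_i$ may accumulate at zero faster than any power of $1/i$.

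The third line is inference with neural networks. Asymptotic normality of smooth functionals is known for near-minimizers of an empirical criterion, by the works of X.Shen~\cite{Sh} and of X.Chen \& H.White~\cite{CW}. It is known for networks with frozen random hidden weights, by the work of G.Ballarin, L.Gonon \& L.Grigoryeva~\cite{BGG}. Y.Atchad\'e \& D.Mukherjee~\cite{AM} reach the rate $\sqrt n$ for PDE parameters by debiasing a physics-informed network. To our knowledge, Theorem~\ref{thm:efficiency} is the first efficiency theorem for the iterates of mean field training, where the features are learned.

The assumption on the target is a source condition, of the kind used for maximum entropy regularization by H.Engl \& G.Landl~\cite{EL}. It holds in the following cases.

\begin{prop}[Admissible targets]\label{prop:targets}
Assume \ref{ass:data}--\ref{ass:sigma} and $\E[y\,|\,x]=g_\nu(x)$ with $\nu\in\mc P(\W)$. Then \ref{ass:target} holds in each of the following situations.
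\begin{enumerate}[label=(\alph*)]
\item The density of $\nu$ is proportional to $\exp\int\sigma(w,x)\omega(x)\,\di\pi_X(x)$ for some $\omega\in L^2(\pi_X)$. Here $\theta=1$. For every $\sigma$ and $\pi_X$, these targets are dense in $\{g_\mu:\mu\in\mc P(\W)\}$. If $\mc X$ is finite, they fill the relative interior of this convex set.
\item $\W=\mc X=\mathbb S^d$ with $d\ge2$, $\sigma(w,x)=\tanh(w\cdot x)$, the design is smooth, and $\nu$ has a positive real analytic density.
\item $\W=\mc X=\mathbb T^d$, $\sigma(w,x)=\phi(x-w)$ with $|\hat\phi(k)|\ge ce^{-b|k|}$ for all $k\ne0$ and some $b,c>0$, the design is smooth, and $\nu$ has a positive real analytic density.
\end{enumerate}
\end{prop}

\begin{rmk}[Link with the kernel criterion]
Let $\Phi(\mu):=((g_{\zeta_i},g_\mu))_{i\le r}$, where the $\zeta_i$ have zero mass. Suppose that $Q$ is $C^2$ on a negative Sobolev ball around $\mu_*$ and satisfies there the criterion $\Ker D\Phi\subset\Ker DQ$ of~\cite[Theorem~3]{DL}. Since $\Phi$ is linear, $Q=F\circ\Phi$ near $\mu_*$, where $F$ is the composition of $Q$ with an affine right inverse of $\Phi$. Hence $F$ is $C^2$ and $Q$ is regular. If $\mc X$ is finite, one can choose $\Phi$ so that it determines $g_\mu$. In that case every $C^2$ observable that is identifiable from the predictions is estimated efficiently.
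\end{rmk}

\begin{ex}[Thermal diffusivity]
The diffusivity functional of~\cite[Example~4]{DL} is Fr\'echet differentiable on $C^2(\mc X)$ wherever it is defined. For a smooth design, Theorem~\ref{thm:last} therefore gives its limit law around the true value.

To illustrate Theorem~\ref{thm:efficiency}, consider a periodically heated medium in the setting of Proposition~\ref{prop:targets}(c), with uniform inputs and noise of constant variance $s^2$. Let $\partial_0$ be the derivative in the time coordinate and $\Delta'$ the Laplacian in the other coordinates. Given a known smooth heat source $f$, the least-squares diffusivity is
\[
 Q(\mu):=\frac{(\partial_0g_\mu-f,\Delta'g_\mu)}{\|\Delta'g_\mu\|^2},
\]
with $Q(\mu):=0$ if the denominator vanishes. Suppose that $\Delta'g_*\neq0$ and $Hg_*=f$, where $H:=\partial_0-c_*\Delta'$. With $r:=g_\mu-g_*$, we have near $\mu_*$
\[
 Q(\mu)-c_*=\frac{(Hr,\Delta'g_\mu)}{\|\Delta'g_\mu\|^2}=(\psi,r)+O\big(\|r\|_{H^2}^2\big),
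 \qquad \psi:=\frac{H^*\Delta'g_*}{\|\Delta'g_*\|^2}.
\]
The function $r$ is bounded in every Sobolev norm, uniformly in $\mu$. Interpolation thus gives $\|r\|_{H^2}^2\le C_p\|r\|^p$ for all $p\in(1,2)$. Derivatives commute with convolution, so $\psi=g_\zeta$ with $\zeta=H^*\Delta'\mu_*/\|\Delta'g_*\|^2$, which has zero mass. Hence $Q$ is regular. Since $H$ is a normal operator, $\|H^*\Delta'g_*\|=\|\Delta'f\|$, and we obtain
\[
 \sqrt n\,\big(\widehat Q_n-c_*\big)\law\mc N\Big(0,\;s^2\,\frac{\|\Delta'f\|^2}{\|\Delta'g_*\|^4}\Big).
\]
For Gaussian noise, this variance is optimal in the model where the temperature field is an unknown $g_\mu$, not constrained to solve the heat equation.
\end{ex}

Our results have the following limits. They need a compact parameter space and the annealing stage. They exclude targets that are represented only by singular measures. Theorem~\ref{thm:efficiency} covers a dense class of representers, and not every element of its closure. The constants depend on the target and on the dimension, and the number $1/30$ is not optimized.

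The paper is organized as follows. Section~\ref{sec:dynamics} defines the algorithm and explains the method. Section~\ref{sec:prelim} contains the functional framework, the assumptions and the key linear estimate. The theorems are proved in Section~\ref{sec:proofs}, and Proposition~\ref{prop:targets} in Appendix~\ref{app:targets}.

\section{Mean field training with an annealing stage}\label{sec:dynamics}

Let $\W$ be a connected compact smooth Riemannian manifold without boundary, of dimension $d$ and normalized volume $\di w$. Gradients are taken with respect to $w$. The input space $\mc X$ is Polish, and the risk is $\mc R(\mu):=\frac12\E[(y-g_\mu(x))^2]$. Fix $\alpha>0$ and set
\[
 \gamma:=\frac\alpha N,\qquad L:=\lceil N^{6/5}\rceil,\qquad j_N:=\Big\lfloor\frac{\log_2N}{10}\Big\rfloor,\qquad k_N:=j_NL.
\]
We number the steps from $-k_N$ to $n-1$. The weights evolve by
\begin{equation}\label{eq:sgd}\tag{SGD}
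 W^i_{k+1}=\exp_{W^i_k}\Big(\gamma\,\big(y_k-g_k(x_k)\big)\nabla\sigma(W^i_k,x_k)+\sqrt{2\gamma\lambda_k}\;\ve^i_k\Big),
 \qquad \mu_k:=\frac1N\sum_{i=1}^N\delta_{W^i_k}.
\end{equation}
The steps $k<0$ form $j_N$ consecutive epochs of length $L$. The temperature is $\lambda_k=2^{-j}$ during the $j$-th epoch, and $\lambda_k=0$ for $k\ge0$. This schedule does not depend on the target. The total number of samples is $k_N+n=n(1+o(1))$.

On a flat torus, $\exp_w(v)=w+v$. Then \eqref{eq:sgd} is the algorithm of~\cite{DL} for an activation that is periodic in $w$, with batches of size one and a step-dependent noise amplitude.

The weights travel a macroscopic distance during the annealing stage, at the end of which $\mu_0$ is polynomially close to $\mu_*$. The main difficulty lies in the second stage. Label noise keeps the mean velocity of the neurons at size $N^{-1/2}$, and this stage lasts a time $n\gamma\approx N^{1-\delta}$. A stability estimate that integrates the size of the velocity is therefore useless.

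Our argument has two ingredients. First, because $\sigma$ is smooth, the response of the velocity to a perturbation decays like $t^{-1+\eta}$ between any two Sobolev norms, whatever the spectrum (Lemma~\ref{lem:response}). Second, we subtract from $\mu_k$ the displacement caused by the noise, computed along the current measure. This is in the spirit of the perturbed test function method, see the book by H.Kushner \& G.Yin~\cite{KY}. What remains is forced only at order $1/N$, up to factors $N^\eta$. We deduce that
\[
 \frac1{\sqrt n}\sum_{k=0}^{n-1}\big(y_k-g_k(x_k)\big)\,\sigma(\cdot,x_k)\longrightarrow0
\]
in probability in every Sobolev norm, modulo constants. Testing against $\zeta$ shows that the run solves the score equation of every regular observable. Deriving efficiency from score equations is classical~\cite[Chapter~25]{vdV}. The vanishing of averaged gradients in online learning is studied by A.Angelopoulos, M.Jordan \& R.Tibshirani~\cite{AJT}.

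\section{Preliminary results}\label{sec:prelim}

Constants $C$ may depend on $\W$, $\sigma$, $\pi$, $\alpha$ and on fixed exponents. They do not depend on $N$, on the temperature, on time or on the initialization.

\subsection{Functional framework}

Let $\mu_*=e^h\di w$ be a probability measure with $h$ smooth. The operator $\A:=-\Delta-\nabla h\cdot\nabla$ is self-adjoint on the centered functions of $L^2(\mu_*)$. It has an orthonormal eigenbasis $(\chi_i)$ with eigenvalues $a_i\ge c_0>0$, and $\sum_ia_i^{-s}<\infty$ for $s>d/2$ by Weyl's law. For $s\in\R$, let $H^s$ be the Hilbert space with norm
\[
 \|\varphi\|_s:=\|\A^{s/2}\varphi\|_{L^2(\mu_*)}.
\]
Functions on $\W$ are taken modulo constants, so that this is the usual Sobolev space with an equivalent norm. A distribution $u$ of zero mass is identified with its density with respect to $\mu_*$. The bracket $\langle\varphi,u\rangle$ then extends the inner product of $H^0$. We write $\|\cdot\|_{s\to s'}$ for operator norms.

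Fix any integer $J>d/2+5$, so that $H^{J-2}\subset C^3(\W)$, and abbreviate
\[
 \|u\|_-:=\|u\|_{-J},\qquad\|\varphi\|_+:=\|\varphi\|_{J+1}.
\]
The distance $\|\mu-\mu'\|_-$ metrizes the weak topology of the compact space $\mc P(\W)$.

For a distribution $\nu$ and a smooth function $\varphi$, let $B(\nu,\varphi):=-\mathrm{div}(\nu\nabla\varphi)$, which means $\langle\chi,B(\nu,\varphi)\rangle=\langle\nabla\chi\cdot\nabla\varphi,\nu\rangle$. Then $B(\mu_*,\varphi)=\A\varphi$. Let $\mu$ be a probability measure and let $u$ have zero mass. The Sobolev embedding and product estimates give
\begin{equation}\label{eq:B}
 \|B(\mu,\varphi)\|_{-J+1}\le C\|\varphi\|_+,\qquad
 \|B(u,\varphi)\|_{-s-1}\le C\|u\|_{-s}\|\varphi\|_+\quad\text{for }s\in\{J-1,J\}.
\end{equation}

\subsection{Assumptions and known results}\label{ssec:assumptions}

Let $\mc F_k$ be generated by the initial weights and by the data and noise used before step $k$.

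\begin{enumerate}[label={\bf A\arabic*}]
\item\label{ass:data}(Data and noise). The pair $(x_k,y_k)$ has law $\pi$ and is independent of $\mc F_k$. For every $p\ge1$, $\E[|y|^p\,|\,x]$ is bounded. Given $\mc F_k$ and $(x_k,y_k)$, the $\ve^i_k$ are independent standard Gaussian vectors of the tangent spaces at the $W^i_k$.
\item\label{ass:sigma}(Activation). The function $\sigma$ is measurable, and $\sigma_x:=\sigma(\cdot,x)$ satisfies $\sup_x\|\sigma_x\|_{C^m(\W)}<\infty$ for every $m$.
\item\label{ass:target}(Target). The risk has a minimizer $\mu_*=e^h\di w$ over $\mc P(\W)$, with $h$ smooth. There exist $\theta\in(0,1]$ and $C$ such that
\[
 |\langle h,\mu-\mu'\rangle|\le C\|g_\mu-g_{\mu'}\|^\theta\qquad\text{for all }\mu,\mu'\in\mc P(\W).
\]
\end{enumerate}

The map $\mu\mapsto g_\mu$ need not be injective. Assumption~\ref{ass:target} implies that $\langle h,\mu\rangle$ takes the same value at all minimizers of the risk, so that $\mu_*$ is the minimizer of maximal entropy. By scaling, every signed measure $u$ of zero mass satisfies
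\begin{equation}\label{eq:source}
 |\langle h,u\rangle|\le C\|g_u\|^\theta\|u\|_{\TV}^{1-\theta}.
\end{equation}
We shall combine this with an elementary implication, valid for $a,b\ge0$ and $\lambda>0$:
\begin{equation}\label{eq:elementary}
 a^2+\lambda b^2\le C\lambda a^\theta b^{1-\theta}\quad\Longrightarrow\quad b\le C\lambda^{\theta/2}.
\end{equation}
Indeed, if $D^2:=a^2+\lambda b^2$, then $a\le D$ and $b\le D\lambda^{-1/2}$, whence $D\le C\lambda^{(1+\theta)/2}$.

Since $\mu_*$ minimizes the risk and has a positive density, $w\mapsto\E[e\,\sigma(w,x)]$ is constant. In particular,
\begin{equation}\label{eq:orth}
 \E[e\,g_\zeta(x)]=0\quad\text{for every distribution $\zeta$ of zero mass.}
\end{equation}
Define $\K u:=\int\sigma_x\,g_u(x)\,\di\pi_X(x)$. This operator is bounded from $H^{-m}$ to $H^m$ for every $m$, and $\langle\K u,u'\rangle=(g_u,g_{u'})$. Throughout the proofs we use the notation
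\[
 u_k:=\mu_k-\mu_*,\quad V_k:=\K u_k,\quad S_k:=\big(y_k-g_k(x_k)\big)\sigma_{x_k},\quad \xi_k:=S_k+V_k,\quad Y_k:=1+|y_k|.
\]
By \eqref{eq:orth}, $\E[\xi_k\,|\,\mc F_k]=0$. Moreover $\|S_k\|_++\|\xi_k\|_+\le CY_k$.

We use two known inequalities. The first is the Burkholder--Rosenthal inequality, see the work by I.Pinelis~\cite[Theorem~4.1]{Pi}. For martingale differences $d_j$ in a Hilbert space and $p\ge2$,
\begin{equation}\label{eq:rosenthal}
 \E\Big\|\sum_jd_j\Big\|^p\le C_p\,\E\Big(\sum_j\E\big[\|d_j\|^2\,|\,\mc F_j\big]\Big)^{p/2}+C_p\sum_j\E\|d_j\|^p.
\end{equation}
The second is the logarithmic Sobolev inequality on $\W$ with the Holley--Stroock perturbation principle, see the book by D.Bakry, I.Gentil \& M.Ledoux~\cite{BGL}. If $\hat\mu\propto e^{-V}\di w$, then
\begin{equation}\label{eq:lsi}
 \int\Big|\nabla\log\frac{\di\mu}{\di\hat\mu}\Big|^2\di\mu\ge c\,e^{-\mathrm{osc}\,V}\,\KL(\mu|\hat\mu),
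\end{equation}
where $c>0$ depends only on $\W$.

\subsection{The linearized dynamics}

For $\lambda\in[0,1]$, set $\cG_\lambda:=\A(\lambda+\K)$. It is a bounded perturbation of $\lambda\A$ on every $H^s$, so $e^{-t\cG_\lambda}$ is defined on each of these spaces. On $H^{-1}$ it is self-adjoint, with quadratic form $\lambda\|u\|_0^2+\|g_u\|^2$, and therefore $\cG_\lambda\ge c_0\lambda$. We also set
\[
 P:=I-\gamma\A\K,\qquad P^*:=I-\gamma\K\A.
\]
These operators are adjoint for the bracket $\langle\cdot,\cdot\rangle$, and $P^*\K=\K P$. We take $N$ large enough that the spectrum of $P$ on $H^{-1}$ lies in $[0,1]$. We write $t_k:=k\gamma$.

\begin{lemma}[Almost integrable response]\label{lem:response}
For every $m\ge1$ and $\eta\in(0,1)$, there exists $C$ such that, for all $\lambda\in[0,1]$, $t\ge0$ and $k\ge0$,
\begin{gather}
 \|\K e^{-t\cG_\lambda}\|_{-m\to m}\le C(1+t)^{\eta-1}e^{-c_0\lambda t/4},\label{eq:resp-cont}\\
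 \|\K P^k\|_{-m\to m}\le C(1+t_k)^{\eta-1},\label{eq:resp-disc}\\
 \|(P^*)^k\|_{m\to m}\le C(1+t_k)^\eta,\qquad
 \int\|(P^*)^k\sigma_x\|_m^2\,\di\pi_X(x)\le C(1+t_k)^{\eta-1}.\label{eq:resp-noise}
\end{gather}
\end{lemma}

\begin{proof}
We have $\K=\A^{-1}\cG_\lambda-\lambda$. Using the spectral theorem in $H^{-1}$ for $t\ge1$, and the boundedness of $\K$ for $t\le1$, we get
\[
 \|\K e^{-t\cG_\lambda}\|_{-1\to-1}\le C(1+t)^{-1}e^{-c_0\lambda t/2}.
\]
On the other hand, Duhamel's formula reads
\[
 \K e^{-t\cG_\lambda}=\K e^{-\lambda t\A}-\int_0^t\K e^{-(t-s)\cG_\lambda}\A\K e^{-\lambda s\A}\,\di s.
\]
In the integral, a contraction of $H^{-1}$ stands between two smoothing operators. Hence $\|\K e^{-t\cG_\lambda}\|_{-M\to M}\le C_M(1+t)$ for every $M$. Interpolating these two bounds with weights $1-\eta/2$ and $\eta/2$, for $M\ge2(m+1)/\eta$, gives \eqref{eq:resp-cont}.

The proof of \eqref{eq:resp-disc} is the same. It uses $a(1-\gamma a)^k\le1/t_k$ for $0\le a\le1/\gamma$, and the identity $\K P^k=\K-\gamma\sum_{j<k}\K P^j\A\K$.

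The first bound in \eqref{eq:resp-noise} follows from \eqref{eq:resp-disc} and $(P^*)^k=I-\gamma\sum_{j<k}\K P^j\A$. For the second, note that $\langle(P^*)^k\sigma_x,\chi_i\rangle=g_{P^k\chi_i}(x)$. The integral is therefore equal to
\[
 \sum_ia_i^m\|g_{P^k\chi_i}\|^2=\sum_ia_i^m\langle\K P^{2k}\chi_i,\chi_i\rangle\le C_M(1+t_k)^{\eta-1}\sum_ia_i^{m-M},
\]
and the last series converges for $M>m+d/2$.
\end{proof}

The next lemma controls the equilibrium of the linearized dynamics at temperature $\lambda$.

\begin{lemma}\label{lem:q}
For $\lambda\in(0,1]$, the element $q:=-\lambda(\lambda+\K)^{-1}h$ of $H^0$ satisfies $\|q\|_+\le C\lambda^{2\theta/5}$.
\end{lemma}

\begin{proof}
We have $\|g_q\|^2+\lambda\|q\|_0^2=-\lambda\langle h,q\rangle$ and $\|q\mu_*\|_{\TV}\le\|q\|_0$. By \eqref{eq:source} and \eqref{eq:elementary}, $\|q\|_0\le C\lambda^{\theta/2}$. Since $q=-h-\lambda^{-1}\K q$, we also have $\|q\|_M\le C_M/\lambda$ for every $M$. It remains to interpolate, with $M$ large.
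\end{proof}

\section{Proofs of the results}\label{sec:proofs}

In this section we assume \ref{ass:data}--\ref{ass:target} and $0<\delta\le\theta/30$. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\subsection{The annealing stage}

For $u=\mu-\mu_*$, the mean field drift at temperature $\lambda$ can be written as
\[
 \mathrm{div}(\mu\nabla\K u)+\lambda\Delta\mu=-\lambda\A u-B(\mu,\K u+\lambda h).
\]
We say that a c\`adl\`ag path $(\mu(t))_{t\in[0,\tau]}$ in $\mc P(\W)$ is a \emph{$(\lambda,\ve)$-trajectory} if $u(t):=\mu(t)-\mu_*$ satisfies
\begin{equation}\label{eq:traj}
 u(t)=u(0)-\int_0^t\big[\lambda\A u+B(\mu,\K u+\lambda h)\big]\,\di s+R(t),\qquad\sup_{t\le\tau}\|R(t)\|_{-J+2}\le\ve.
\end{equation}

We need two deterministic lemmas. The first brings an arbitrary measure near $\mu_*$ at a fixed temperature. It rests on the convexity argument of L.Chizat~\cite{Ch} and of A.Nitanda, D.Wu \& T.Suzuki~\cite{NWS}, which we reproduce. The second follows the equilibrium as the temperature decreases.

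\begin{lemma}\label{lem:entry}
For every sufficiently small $\lambda>0$, there exist $\tau_\lambda<\infty$ and $\ve_\lambda>0$ such that every $(\lambda,\ve_\lambda)$-trajectory of duration $\tau\ge\tau_\lambda$ satisfies $\|u(\tau)\|_-\le\lambda^{\theta/3}$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for some $\lambda$. Take counterexamples with $\tau\to\infty$ and $\ve\to0$, and shift time so that they end at $0$. They take values in a compact set and satisfy $\|u(t)-u(s)\|_-\le C|t-s|+2\ve$. A subsequence thus converges locally uniformly to a solution of
\[
 \partial_t\mu=\mathrm{div}(\mu\nabla V)+\lambda\Delta\mu,\qquad V=\K u,
\]
on $(-\infty,0]$, with $\|u(0)\|_-\ge\lambda^{\theta/3}$. The potential $V$ is bounded and Lipschitz in time with values in every $C^m$. By linear parabolic regularity, $\mu(t)$ has a smooth positive density $\rho(t)$, bounded uniformly in $t\le0$. Hence the free energy
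\[
 \mathscr F(\mu):=\tfrac12\|g_\mu-g_*\|^2+\lambda\int\rho\log\rho\,\di w
\]
is bounded along this solution.

Let $\hat\mu\propto e^{-V/\lambda}\di w$. Bounding the convex quadratic term from below by its tangent at $\mu$ gives $\mathscr F(\mu)-\inf\mathscr F\le\lambda\KL(\mu|\hat\mu)$. By \eqref{eq:lsi}, there is $c_\lambda>0$ such that
\[
 \frac{\di}{\di t}\mathscr F(\mu)=-\lambda^2\int\Big|\nabla\log\frac{\di\mu}{\di\hat\mu}\Big|^2\di\mu\le-c_\lambda\big(\mathscr F(\mu)-\inf\mathscr F\big).
\]
Integrating from $-\infty$ shows that $\mu(0)$ minimizes $\mathscr F$. Consequently, at time $0$,
\[
 \tfrac12\|g_u\|^2+\lambda\KL(\mu|\mu_*)+\lambda\langle h,u\rangle=\mathscr F(\mu)-\mathscr F(\mu_*)\le0.
\]
Pinsker's inequality, \eqref{eq:source} and \eqref{eq:elementary} give $\|u(0)\|_-\le C\|u(0)\|_{\TV}\le C\lambda^{\theta/2}$, with $C$ independent of $\lambda$. This is a contradiction if $\lambda$ is small.
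\end{proof}

\begin{lemma}\label{lem:epoch}
For every sufficiently small $\lambda>0$, every $(\lambda,\lambda^2)$-trajectory of duration $\tau\ge\lambda^{-3/2}$ with $\|u(0)\|_-\le\lambda^{\theta/5}$ satisfies $\|u(\tau)\|_-\le\lambda^{\theta/3}$.
\end{lemma}

\begin{proof}
Let $q$ be as in Lemma~\ref{lem:q}. Set $z:=u-q-R$ and
\[
 U:=\K u+\lambda h=\K(z+R)-\lambda q.
\]
Since $B(\mu,U)=\A U+B(u,U)$, equation \eqref{eq:traj} takes the two forms
\begin{align}
 \partial_t(u-R)&=-\lambda\A(u-R)-\lambda\A R-B(\mu,U),\label{eq:form1}\\
 \partial_tz&=-\cG_\lambda z-\cG_\lambda R-B(u,U).\label{eq:form2}
\end{align}
Set $a:=c_0\lambda/8$ and $I(t):=\int_0^te^{-a(t-s)}\|U(s)\|_+\,\di s$. Duhamel's formula for \eqref{eq:form1} and the first bound in \eqref{eq:B} give
\begin{equation}\label{eq:u-by-I}
 \|u(t)\|_-\le\lambda^{\theta/5}e^{-at}+C\lambda^2+CI(t).
\end{equation}

Let $t_*:=\inf\{t:\|u(t)\|_->\lambda^{\theta/10}\}$. Put $\Gamma(t):=(1+t)^{\theta/20-1}e^{-2at}$, so that
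\begin{equation}\label{eq:Gamma}
 \int_0^\infty\Gamma(t)e^{at}\,\di t\le C\lambda^{-\theta/20}.
\end{equation}
We apply $\K$ to Duhamel's formula for \eqref{eq:form2}, and we use \eqref{eq:resp-cont}, \eqref{eq:B} and Lemma~\ref{lem:q}. The terms containing $R$ contribute at most $C\lambda^{2-\theta/20}\le C\lambda^{1+2\theta/5}$. For $t\le t_*\wedge\tau$ we obtain
\[
 \|U(t)\|_+\le C\lambda^{\theta/5}\Gamma(t)+C\lambda^{1+2\theta/5}+C\lambda^{\theta/10}\int_0^t\Gamma(t-s)\|U(s)\|_+\,\di s.
\]
Convolving with $e^{-at}$ and using \eqref{eq:Gamma} yields
\[
 I\le C\Upsilon+C\lambda^{\theta/10}\,\Gamma*I,\qquad\text{where}\quad\Upsilon(t):=\lambda^{3\theta/20}e^{-at}+\lambda^{2\theta/5}.
\]
By \eqref{eq:Gamma} again, $\Gamma*\Upsilon\le C\lambda^{-\theta/20}\Upsilon$. Taking the supremum of $I/\Upsilon$ on $[0,t_*\wedge\tau]$, we find $I\le C\Upsilon$ for small $\lambda$. Then \eqref{eq:u-by-I} gives
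\[
 \|u(t)\|_-\le C\Upsilon(t)\le\tfrac12\lambda^{\theta/10}\quad\text{on }[0,t_*\wedge\tau].
\]
By right continuity, this excludes $t_*\le\tau$. Finally $a\tau\ge c_0\lambda^{-1/2}/8$, so $\|u(\tau)\|_-\le C\lambda^{2\theta/5}\le\lambda^{\theta/3}$.
\end{proof}

\begin{prop}\label{prop:anneal}
With high probability, $\|u_0\|_-\le2N^{-\theta/30}$.
\end{prop}

\begin{proof}
Let $k<0$ and $\nu_k:=\mu_{k+1}-\mu_k$. Taylor's formula along geodesics gives
\[
 \chi(\exp_wv)=\chi(w)+\nabla\chi(w)\cdot v+\tfrac12\nabla^2\chi(w)(v,v)+O\big(\|\chi\|_{C^3}|v|^3\big).
\]
We apply it to $v^i:=\gamma\nabla S_k(W^i_k)+\sqrt{2\gamma\lambda_k}\,\ve^i_k$ and obtain, in $H^{-J+2}$,
\[
 \E[\nu_k\,|\,\mc F_k]=\gamma\big(\mathrm{div}(\mu_k\nabla V_k)+\lambda_k\Delta\mu_k\big)+O(\gamma^{3/2}).
\]
The distribution $\chi\mapsto\sqrt{2\gamma\lambda_k}\,N^{-1}\sum_i\nabla\chi(W^i_k)\cdot\ve^i_k$ has mean square norm $O(\gamma/N)$, by conditional independence. Its difference with $\nu_k$ has norm at most $C\gamma Y_k+CN^{-1}\sum_i|v^i|^2$. Thus $\E\|\nu_k\|_{-J+2}^2\le CN^{-2}$.

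Interpolate the $\mu_k$ by a piecewise constant path with time step $\gamma$. By Doob's inequality, the remainders in \eqref{eq:traj} are bounded, simultaneously for all epochs, by
\[
 O_\P\big(\sqrt{k_N}/N\big)+O\big(k_N\gamma^{3/2}+\gamma\big)=O_\P\big(N^{-3/10}\log N\big).
\]
With high probability, for every $j\le j_N$, the $j$-th epoch is therefore a $(2^{-j},N^{-1/5})$-trajectory of duration $\gamma L\ge\alpha N^{1/5}$.

Fix $j_0$ such that both lemmas apply to all $\lambda\le2^{-j_0}$, and such that $\lambda^{\theta/3}\le(\lambda/2)^{\theta/5}$ for these $\lambda$. For large $N$, Lemma~\ref{lem:entry} applies to epoch $j_0$. Every later temperature satisfies $\lambda\ge N^{-1/10}$, so that $N^{-1/5}\le\lambda^2$ and $\gamma L\ge\lambda^{-3/2}$. Lemma~\ref{lem:epoch} then applies inductively to the epochs $j_0+1,\dots,j_N$. We conclude with $2^{-j_N}\le2N^{-1/10}$.
\end{proof}

\subsection{Control of SGD over $N^{2-\delta}$ steps}

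From now on, all step indices are nonnegative. The linear response to the gradient noise is
\[
 X^0_k:=\gamma\sum_{j<k}(P^*)^{k-1-j}\xi_j.
\]

\begin{prop}\label{prop:long}
For every $\eta>0$, the following bounds hold with high probability, simultaneously for all $0\le k\le n$:
\begin{gather}
 \|u_k\|_-+\Big\|\gamma\sum_{j<k}S_j\Big\|_+\le N^{\eta-\delta},\label{eq:score}\\
 \|g_k-g_*\|^2\le N^\eta\Big(\frac{N^{-2\delta}}{1+t_k}+\frac1N\Big),\label{eq:risk}\\
 \|g_k-g_*-g_{\A X^0_k}\|\le N^{\eta-(1+\delta)/2}\quad\text{if }k\ge n/2.\label{eq:lin-last}
\end{gather}
\end{prop}

\begin{proof}
It suffices to prove the bounds with $10\eta$ in place of $\eta$, for $\eta<\delta/20$. For $k\le n$ we have $1+t_k\le CN^{1-\delta}$. By \eqref{eq:resp-disc} and $\log N\le CN^\eta$,
\begin{equation}\label{eq:kernels}
\begin{gathered}
 \|\K P^k\|_{-J-1\to J+1}\le\frac{CN^\eta}{1+t_k},\qquad\sum_{j\le n}\frac\gamma{1+t_j}\le CN^\eta,\\
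 \sum_{j<k}\frac\gamma{(1+t_{k-1-j})(1+t_j)}\le\frac{CN^\eta}{1+t_k}.
\end{gathered}
\end{equation}

\textit{First step - Removal of the fast motion.}
Since $\lambda_k=0$, Taylor's formula gives
\begin{equation}\label{eq:onestep}
 \nu_k:=\mu_{k+1}-\mu_k=\gamma B(\mu_k,S_k)+\varrho_k,\qquad\|\varrho_k\|_{-J+1}\le C\gamma^2Y_k^2,\qquad\|\nu_k\|_{-J+1}\le C\gamma Y_k.
\end{equation}
We define adapted processes by $X_0:=0$ and
\[
 X_{k+1}:=X_k-\gamma\K B(\mu_k,X_k)+\gamma\xi_k,\qquad v_k:=u_k-B(\mu_k,X_k),\qquad Z_k:=\K v_k.
\]
Then $V_k=Z_k+\K B(\mu_k,X_k)$, and therefore
\begin{equation}\label{eq:telescope}
 X_{k+1}-X_k=\gamma(S_k+Z_k).
\end{equation}
By bilinearity, \eqref{eq:onestep} and \eqref{eq:telescope},
\[
 v_{k+1}-v_k=\nu_k-B(\mu_k,X_{k+1}-X_k)-B(\nu_k,X_{k+1})=-\gamma B(\mu_k,Z_k)+\varrho_k-B(\nu_k,X_{k+1}).
\]
Expanding the last term with \eqref{eq:onestep} and $S_k=\xi_k-V_k$, we arrive at
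\begin{equation}\label{eq:v}
 v_{k+1}=v_k-\gamma B(\mu_k,Z_k)-m_k+\gamma b_k,
\end{equation}
where $m_k:=\gamma B(B(\mu_k,\xi_k),X_k)$ is a martingale difference and
\[
 \gamma b_k:=\varrho_k-B(\nu_k,X_{k+1}-X_k)-B(\varrho_k,X_k)+\gamma B\big(B(\mu_k,V_k),X_k\big).
\]
We have $\|X_{k+1}-X_k\|_+\le C\gamma(Y_k+\|X_k\|_+)$ and $\|V_k\|_+\le\|Z_k\|_++C\|X_k\|_+$. Hence \eqref{eq:B} gives
\begin{equation}\label{eq:mb}
\begin{gathered}
 \|m_k\|_-\le C\gamma Y_k\|X_k\|_+,\\
 \|b_k\|_-\le C\gamma Y_k^2\big(1+\|X_k\|_+\big)+C\|X_k\|_+\big(\|X_k\|_++\|Z_k\|_+\big).
\end{gathered}
\end{equation}

\textit{Second step - Martingale estimates.}
Set $\tilde m_j:=m_j\mathbf 1\{\|X_j\|_+\le2N^{\eta-1/2}\}$, which is again a martingale difference. We claim that with high probability, for all $k\le n$,
\begin{equation}\label{eq:good}
 \|X^0_k\|_+\le N^{\eta-1/2},\qquad
 \Big\|\sum_{j<k}\K P^{k-1-j}\tilde m_j\Big\|_+\le N^{2\eta-1},\qquad
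 \Big\|\sum_{j<k}\tilde m_j\Big\|_-\le N^{\eta-1/2}.
\end{equation}

For the first bound, we use \eqref{eq:resp-noise} with $\eta/2$. By \ref{ass:data},
\[
 \E\big[\|(P^*)^l\xi_j\|_+^2\,\big|\,\mc F_j\big]\le C\int\|(P^*)^l\sigma_x\|_+^2\,\di\pi_X(x)\le C(1+t_l)^{\eta/2-1},
\]
and $\|(P^*)^l\xi_j\|_+\le CN^{\eta/2}Y_j$ for $l\le n$. For $p\ge4$, inequality \eqref{eq:rosenthal} gives
\[
 \E\|X^0_k\|_+^p\le C_p\big(\gamma N^{\eta/2}\big)^{p/2}+C_p\,n\big(\gamma N^{\eta/2}\big)^p\le C_pN^{p(\eta-1)/2}.
\]
Markov's inequality with $p$ large and a union bound over $k$ prove the first bound.

In the second sum, the term of index $j$ has norm at most $CY_jc_j$, where $c_j:=\gamma N^{\eta-1/2}(1+t_{k-1-j})^{-3/4}$, by \eqref{eq:resp-disc} and \eqref{eq:mb}. Since $\sum_jc_j^2\le CN^{2\eta-2}$, inequality \eqref{eq:rosenthal} bounds the $L^p$ norm of the sum by $C_pN^{\eta-1}$, and we conclude in the same way. The third bound follows from Doob's inequality, because $\sum_{j<n}\E\|\tilde m_j\|_-^2\le CN^{2\eta-1-\delta}$.

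By Proposition~\ref{prop:anneal} and \ref{ass:data}, we also have $\|u_0\|_-\le2N^{-\delta}$ and $\max_{k<n}Y_k\le N^\eta$ with high probability. The rest of the proof is deterministic. We work on the intersection of these events, with $N$ large.

\textit{Third step - The fast variable.}
Let $k_*$ be the first $k\le n$ such that $\|u_k\|_->N^{-\delta/2}$, with $k_*:=n$ if there is none. Since $B(\mu_k,\cdot)=\A+B(u_k,\cdot)$ and $(P^*)^l\K=\K P^l$, we have
\[
 X_k=X^0_k-\gamma\sum_{j<k}\K P^{k-1-j}B(u_j,X_j).
\]
For $k\le k_*$, the last sum has norm at most $CN^{2\eta-\delta/2}\max_{j<k}\|X_j\|_+$, by \eqref{eq:B} and \eqref{eq:kernels}. By induction,
\begin{equation}\label{eq:X}
 \|X_k\|_+\le2N^{\eta-1/2},\qquad\|X_k-X^0_k\|_+\le CN^{3\eta-(1+\delta)/2}\qquad\text{for }k\le k_*.
\end{equation}
For $k<k_*$, it follows that $\tilde m_k=m_k$ and, by \eqref{eq:mb}, that
\begin{equation}\label{eq:b}
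 \|b_k\|_-\le CN^{2\eta-1}+CN^{-\delta/2}\|Z_k\|_+.
\end{equation}

\textit{Fourth step - The slow variable.}
Equation \eqref{eq:v} reads $v_{k+1}=Pv_k-\gamma B(u_k,Z_k)-m_k+\gamma b_k$, with $v_0=u_0$. Therefore
\[
 Z_k=\K P^ku_0+\sum_{j<k}\K P^{k-1-j}\big(\gamma b_j-\gamma B(u_j,Z_j)-m_j\big).
\]
By \eqref{eq:kernels}, \eqref{eq:good} and \eqref{eq:b}, for $k\le k_*$,
\[
 \|Z_k\|_+\le\frac{CN^{\eta-\delta}}{1+t_k}+CN^{4\eta-1}+CN^{\eta-\delta/2}\sum_{j<k}\frac{\gamma\|Z_j\|_+}{1+t_{k-1-j}}.
\]
Let $\Lambda:=\max_{k\le k_*}(1+t_k)\|Z_k\|_+$. Using $1+t_k\le CN^{1-\delta}$ and the last bound in \eqref{eq:kernels}, we get $\Lambda\le CN^{4\eta-\delta}+CN^{2\eta-\delta/2}\Lambda$. Hence, for $k\le k_*$,
\begin{equation}\label{eq:Z}
 \|Z_k\|_+\le\frac{CN^{4\eta-\delta}}{1+t_k},\qquad\gamma\sum_{j<k}\|Z_j\|_+\le CN^{5\eta-\delta}.
\end{equation}

\textit{Fifth step - Conclusion.}
We sum \eqref{eq:v} and use the first bound in \eqref{eq:B}, together with \eqref{eq:good}, \eqref{eq:b} and \eqref{eq:Z}. For $k\le k_*$ this gives
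\[
 \|v_k\|_-\le2N^{-\delta}+CN^{5\eta-\delta}+N^{\eta-1/2}+Cn\gamma N^{2\eta-1}\le CN^{5\eta-\delta}.
\]
Therefore $\|u_k\|_-\le\|v_k\|_-+C\|X_k\|_+\le CN^{5\eta-\delta}<N^{-\delta/2}$. This holds in particular at $k=k_*$, so $k_*=n$.

By \eqref{eq:telescope}, $\gamma\sum_{j<k}S_j=X_k-\gamma\sum_{j<k}Z_j$, and \eqref{eq:score} follows. Next,
\[
 \|g_{v_k}\|^2=\langle Z_k,v_k\rangle\le\frac{CN^{9\eta-2\delta}}{1+t_k},\qquad\|g_{B(\mu_k,X_k)}\|\le C\|X_k\|_+,
\]
which gives \eqref{eq:risk}. Finally,
\[
 u_k-\A X^0_k=v_k+\A(X_k-X^0_k)+B(u_k,X_k).
\]
For $k\ge n/2$ we have $t_k\ge cN^{1-\delta}$. The bound on $\|g_{v_k}\|$, together with \eqref{eq:X} and \eqref{eq:B}, then gives \eqref{eq:lin-last}.
\end{proof}

\subsection{The limit theorems}

We write $r_k:=g_k-g_*$.

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
We choose $J$ so large that $\zeta_1,\dots,\zeta_\ell\in H^{-J}$. Note that $\psi$ is bounded, by \ref{ass:sigma}.

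\textit{First step - Asymptotic linearity.}
We have $\langle S_k,\zeta\rangle=\psi(x_k)(e_k-r_k(x_k))$. For every $m\le n$, it follows that
\[
 \sum_{k<m}(\psi,r_k)=\sum_{k<m}\psi(x_k)e_k-\Big\langle\sum_{k<m}S_k,\zeta\Big\rangle-\sum_{k<m}\big[\psi(x_k)r_k(x_k)-(\psi,r_k)\big].
\]
By \eqref{eq:score}, the second term on the right is $O_\P(N^{1+\eta-\delta})=O_\P(\sqrt n\,N^{\eta-\delta/2})$, uniformly in $m$. The third term is a martingale. By \eqref{eq:risk}, with high probability it is unchanged if we multiply its $k$-th increment by $\mathbf 1\{\|r_k\|^2\le N^{-\delta}\}$. Doob's inequality then shows that it is $O_\P(\sqrt n\,N^{-\delta/2})$, uniformly in $m$.

By \eqref{eq:score}, all the $\mu_k$ lie in $\mc U$ with high probability. By \eqref{eq:risk}, we have $n^{-1}\sum_{k<n}\|r_k\|^2=O_\P(N^{\eta-1})$. Definition~\ref{def:regular} and Jensen's inequality give
\[
 \sum_{k<n}\big|Q(\mu_k)-Q(\mu_*)-(\psi,r_k)\big|=O_\P\big(n\,N^{p(\eta-1)/2}\big).
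\]
For $p$ close enough to $2$, this is $O_\P(\sqrt n\,N^{2\eta-\delta/2})$. Since $\eta$ is arbitrary, we have proved that
\begin{equation}\label{eq:partial}
 \max_{m\le n}\frac1{\sqrt n}\Big|\sum_{k<m}\big(Q(\mu_k)-Q(\mu_*)-\psi(x_k)e_k\big)\Big|=O_\P\big(N^{\eta-\delta/2}\big)
\end{equation}
for every $\eta>0$. This contains \eqref{eq:linear}. The vectors $\psi(x_k)e_k$ are i.i.d.\ and square integrable, and they are centered by \eqref{eq:orth}. The central limit theorem follows.

\textit{Second step - Optimality.}
Let $e$ be Gaussian and independent of $x$. For a bounded function $a$ with $\langle a,\mu_*\rangle=0$, consider the path $t\mapsto(1+ta)\mu_*$. Its score is $s^{-2}e\,g_{a\mu_*}(x)$, and these scores form a linear space $\mc T$. Since $k_N=o(n)$, the log-likelihood ratio of the whole sample at $t=n^{-1/2}$ equals
\[
 \frac1{s^2\sqrt n}\sum_{k=0}^{n-1}e_k\,g_{a\mu_*}(x_k)-\frac{\|g_{a\mu_*}\|^2}{2s^2}+o_\P(1).
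\]
The auxiliary randomness of the algorithm does not change this ratio. By \eqref{eq:linear} and Le Cam's third lemma, under this alternative $\sqrt n(\widehat Q_n-Q(\mu_*))$ converges to $\mc N((\psi,g_{a\mu_*}),\Sigma)$. By Definition~\ref{def:regular}, the shift $(\psi,g_{a\mu_*})$ is the derivative of $Q$ along the path. Thus $\widehat Q_n$ is a regular estimator.

This derivative is also the covariance of $\psi(x)e$ with the score. Smooth centered functions are dense in $H^{-J}$, so each component of $\psi(x)e$ belongs to the closure of $\mc T$ in $L^2(\pi)$. Hence $\psi(x)e$ is the efficient influence function. The convolution theorem~\cite[Theorem~25.20]{vdV} states that the limit law of every regular estimator is then of the form $\mc N(0,\Sigma)*M$, for some probability measure $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
The convergence of $\mu_k$ follows from \eqref{eq:score}. Set
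\[
 D:=\A X^0_k=\gamma\sum_{j<k}P^{k-1-j}\A\xi_j.
\]

\textit{First step - Tightness and reduction to $D$.}
For a smooth $\varphi$, we have $\langle\varphi,D\rangle=\gamma\sum_{j<k}\langle\xi_j,P^{k-1-j}\A\varphi\rangle$. Orthogonality of martingale differences and the spectral theorem in $H^{-1}$ give
\[
 \E\langle\varphi,D\rangle^2\le C\gamma^2\sum_{l\ge0}\|g_{P^l\A\varphi}\|^2
 =C\gamma^2\sum_{l\ge0}\big(\cG_0P^{2l}\A\varphi,\A\varphi\big)_{H^{-1}}\le C\gamma\|\varphi\|_1^2.
\]
Hence $\E\|D\|_-^2\le C\gamma\sum_ia_i^{1-J}\le C/N$. The map $u\mapsto g_u$ is bounded from $H^{-J-1}$ to $E$, and thus compact from $H^{-J}$ to $E$. It follows that $\sqrt Ng_D$ is tight in $E$.

By \eqref{eq:lin-last}, $\|r_k-g_D\|=O_\P(N^{-1/2-\delta/4})$. If the design is smooth, $r_k-g_D=g_{u_k-D}$ is bounded in probability in every $C^M(\mc X)$. For every $p\in(0,1)$, Sobolev interpolation provides $M$ such that $\|f\|_{C^m}\le C\|f\|^p\|f\|_{C^M}^{1-p}$, and we take $p$ close to $1$. For both choices of $E$, we conclude that $\sqrt N(r_k-g_D)\to0$ in $E$ in probability. It remains to identify the limit of the coordinates of $\sqrt Ng_D$ in $L^2(\pi_X)$.

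\textit{Second step - Identification of the limit.}
We have $g_{\A\sigma_x}=\Theta(\cdot,x)$ and $g_{Pu}=(I-\gamma\Theta)g_u$. Consequently $g_D$ is almost surely orthogonal to $\Ker\Theta$. Each $f_i=\Theta f_i/\kappa_i$ is of the form $g_\zeta$. It is therefore bounded, and $\E[ef_i(x)]=0$ by \eqref{eq:orth}. We obtain
\[
 (g_D,f_i)=\gamma\kappa_i\sum_{j<k}(1-\gamma\kappa_i)^{k-1-j}\Big\{e_jf_i(x_j)-\big[r_j(x_j)f_i(x_j)-(r_j,f_i)\big]\Big\}.
\]
The bracketed terms contribute a variance of at most $C_i\gamma\max_j\E\|r_j\|^2$. This is $o(1/N)$, by \eqref{eq:risk} and the boundedness of $r_j$. After multiplication by $\sqrt N$, what remains is a weighted sum of i.i.d.\ centered variables whose largest weight tends to zero. Since $k\gamma\to\infty$,
\[
 N\gamma^2\kappa_i\kappa_{i'}\sum_{l<k}(1-\gamma\kappa_i)^l(1-\gamma\kappa_{i'})^l\longrightarrow\alpha\,\frac{\kappa_i\kappa_{i'}}{\kappa_i+\kappa_{i'}}.
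\]
The Lindeberg--Feller theorem gives joint Gaussian limits with covariance \eqref{eq:covG}. If $\E[e^2\,|\,x]=s^2$, this covariance is diagonal with entries $\alpha s^2\kappa_i/2$, so it equals $\frac{\alpha s^2}2\Theta$. The assertion on $F$ is the Delta method~\cite[Theorem~20.8]{vdV}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:ci}]
Center the $b$ block averages at $Q(\mu_*)$ and multiply them by $\sqrt{n/b}$. By \eqref{eq:partial}, they converge jointly to independent $\mc N(0,\Sigma)$ variables. The continuous mapping theorem gives (i).

For (ii), we apply Theorem~\ref{thm:last} with $E=C^0(\mc X)$. The kernels are continuous and $\pi_X$ has full support, so $G(x)$ has variance $\alpha s^2\Theta(x,x)/2$. By \eqref{eq:score}, $\max_{k\le n}\sup_x|r_k(x)|\to0$ and $\mu_n\to\mu_*$ in probability. Hence $\hat s^2\to s^2$ and $\widehat\Theta(x)\to\Theta(x,x)$ in probability, and Slutsky's lemma concludes.
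\end{proof}

\begin{rmk}[The remainder is sharp]
Suppose that $G\ne0$, and take $Q(\mu)=\|g_\mu-g_*\|^2$, which is regular with $\psi=0$. Theorem~\ref{thm:last} holds for every choice of $k(N)$, so
\[
 \limsup_{N\to\infty}\ \max_{n/2\le k\le n}\P\big(N\|r_k\|^2\le\ve\big)\le\P\big(\|G\|^2\le\ve\big).
\]
Apply Markov's inequality to the number of such indices with $N\|r_k\|^2\le\ve$. It shows that $N\widehat Q_n\ge\ve/5$ with probability at least $1-2\P(\|G\|^2\le\ve)-o(1)$. The remainder in \eqref{eq:linear} is thus at least of order $\sqrt n/N\approx N^{-\delta/2}$, and its exponent cannot be improved. It would reach order one at $n\approx N^2\approx\gamma^{-2}$. In finite dimension, this is the number of steps after which SGD drifts along a manifold of minimizers, see the work by Z.Li, T.Wang \& S.Arora~\cite{LWA}.
\end{rmk}

\appendix
\section{Verification of the assumption on the target}\label{app:targets}

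\begin{proof}[Proof of Proposition~\ref{prop:targets}]
Every $\mu_*$ with $g_{\mu_*}=g_\nu$ minimizes the risk. We write $u:=\mu-\mu'$, where $\mu,\mu'\in\mc P(\W)$.

\textit{Case (a).}
Take $\mu_*=\nu$. Then $|\langle h,u\rangle|=|(\omega,g_u)|\le\|\omega\|\|g_u\|$, which is \ref{ass:target} with $\theta=1$.

For the density statement, fix $\tilde\mu\in\mc P(\W)$ and let $\mu_\lambda$ minimize $\frac12\|g_\mu-g_{\tilde\mu}\|^2+\lambda\int\rho\log\rho$, where $\rho$ is the density of $\mu$. By the first-order condition~\cite{Ch,MMN}, $\mu_\lambda$ has the required form, with $\omega=(g_{\tilde\mu}-g_{\mu_\lambda})/\lambda$. Comparison with smooth approximations of $\tilde\mu$ shows that $g_{\mu_\lambda}\to g_{\tilde\mu}$ as $\lambda\to0$. If $\mc X$ is finite, the measures in (a) form an exponential family with bounded sufficient statistic $\sigma(w,\cdot)$. The mean map of such a family is onto the relative interior of the convex support of the statistic, see the book by L.Brown~\cite[Theorem~3.6]{Br}.

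\textit{Case (b).}
Let $\rho_o$ be the odd part of the density of $\nu$. Positivity gives $\int|\rho_o|\,\di w<1$. Hence there exists $c>0$ such that
\[
 \rho_*:=\rho_o+\sqrt{\rho_o^2+c^2}
\]
is a probability density. Its odd part is $\rho_o$ and $\tanh$ is odd, so $\mu_*:=\rho_*\di w$ satisfies $g_{\mu_*}=g_\nu$. Moreover $h=\log c+\operatorname{arsinh}(\rho_o/c)$ is, up to a constant, odd and real analytic. Its spherical harmonic components thus satisfy $\|h_k\|_{L^2}\le Ce^{-ak}$ for some $a>0$, and they vanish for even $k>0$.

Let $G_k$ be the Gegenbauer polynomials with $G_k(1)=1$, and let $\varpi$ be the law of one coordinate of a uniform point of $\mathbb S^d$. By the Funk--Hecke formula, the map $u\mapsto g_u$ multiplies the component of degree $k$ by $\beta_k:=\int\tanh(t)\,G_k(t)\,\di\varpi(t)$. We claim that $|\beta_k|\ge c'e^{-bk}$ for odd $k$, with $b,c'>0$. We use the expansion
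\[
 \tanh t=\sum_{j\ge0}\frac{2t}{t^2+z_j^2},\qquad z_j:=\big(j+\tfrac12\big)\pi.
\]
For odd $k$ and $z>0$, the polynomial $t-\frac{iz}{G_k(iz)}G_k(t)$ vanishes at $\pm iz$. Its quotient by $t^2+z^2$ has degree less than $k$, so it is orthogonal to $G_k$. Therefore
\[
 \int\frac{t\,G_k(t)}{t^2+z^2}\,\di\varpi(t)=\frac{iz}{G_k(iz)}\int\frac{G_k(t)^2}{t^2+z^2}\,\di\varpi(t).
\]
The zeros of $G_k$ are real and symmetric. Hence $G_k(iz)/(iz)$ is real with sign $(-1)^{(k-1)/2}$, for every $z>0$. All the terms in the series for $\beta_k$ thus have the same sign, and we may keep only $j=0$. Laplace's integral formula gives $|G_k(iz)|\le(z+\sqrt{1+z^2})^k$. The integral $\int G_k^2\,\di\varpi$ is the inverse of the dimension of the harmonics of degree $k$, which grows polynomially. This proves the claim.

For odd $k$, the component $u_k$ of $u$ now satisfies both $\|u_k\|_{L^2}\le Ck^d$ and $\|u_k\|_{L^2}\le Ce^{bk}\|g_u\|$. Hence
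\[
 |\langle h,u\rangle|\le C\|g_u\|^\theta\sum_{k\text{ odd}}k^de^{-(a-\theta b)k},
\]
and the series converges for $0<\theta<\min(1,a/b)$.

\textit{Case (c).}
Take $\mu_*=\nu$. Then $h$ is real analytic, so $|\hat h(k)|\le Ce^{-a|k|}$ for some $a>0$. For $k\ne0$ we have $|\hat u(k)|\le\min(2,Ce^{b|k|}\|g_u\|)$, and $\hat u(0)=0$. We conclude as in case (b).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AJT} A.Angelopoulos, M.Jordan, R.Tibshirani. Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330, 2025.

\bibitem{AM} Y.Atchad\'e, D.Mukherjee. PDE-constrained inverse problems at the $\sqrt n$ rate via debiased physics-informed neural networks. arXiv:2609.12301, 2026.

\bibitem{BGL} D.Bakry, I.Gentil, M.Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BGG} G.Ballarin, L.Gonon, L.Grigoryeva. Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410, 2026.

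\bibitem{BR} P.Bickel, Y.Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 2003.

\bibitem{Br} L.Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

\bibitem{CW} X.Chen, H.White. Improved rates and asymptotic normality for nonparametric neural network estimators. \emph{IEEE Trans. Inform. Theory} 45, 1999.

\bibitem{CRBV} Z.Chen, G.Rotskoff, J.Bruna, E.Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. \emph{NeurIPS}, 2020.

\bibitem{Ch} L.Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{Trans. Mach. Learn. Res.}, 2022.

\bibitem{CB} L.Chizat, F.Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem{CCCF} L.Chizat, M.Colombo, R.Colombo, X.Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

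\bibitem{DK} S.Dereich, S.Kassing. Central limit theorems for stochastic gradient descent with averaging for stable manifolds. \emph{Electron. J. Probab.} 28, 2023.

\bibitem{DGLMNS} A.Descours, A.Guillin, G.Lacour, M.Michel, B.Nectoux, P.Stos. Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process. arXiv:2606.05982, 2026.

\bibitem{DGMN} A.Descours, A.Guillin, M.Michel, B.Nectoux. Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{DL} A.Descours, G.Lacour. Fluctuations of nonlinear observables in mean field neural network training. arXiv:2610.09768, 2026.

\bibitem{EL} H.Engl, G.Landl. Convergence rates for maximum entropy regularization. \emph{SIAM J. Numer. Anal.} 30, 1993.

\bibitem{GB} M.Glasgow, J.Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.

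\bibitem{GI} P.Glynn, D.Iglehart. Simulation output analysis using standardized time series. \emph{Math. Oper. Res.} 15, 1990.

\bibitem{GNS} A.Guillin, B.Nectoux, P.Stos. Uniform-in-time concentration in two-layer neural networks via transportation inequalities. arXiv:2603.01842, 2026.

\bibitem{JGH} A.Jacot, F.Gabriel, C.Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{KY} H.Kushner, G.Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Second edition, Springer, 2003.

\bibitem{LWA} Z.Li, T.Wang, S.Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.

\bibitem{MMN} S.Mei, A.Montanari, P.-M.Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.

\bibitem{NWS} A.Nitanda, D.Wu, T.Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.

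\bibitem{Pf} G.Pflug. Stochastic minimization with constant step-size: asymptotic laws. \emph{SIAM J. Control Optim.} 24, 1986.

\bibitem{Pi} I.Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem{PJ} B.Polyak, A.Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.

\bibitem{RV} G.Rotskoff, E.Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. \emph{Comm. Pure Appl. Math.} 75, 2022.

\bibitem{Ru} D.Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

\bibitem{Sh} X.Shen. On methods of sieves and penalization. \emph{Ann. Statist.} 25, 1997.

\bibitem{SS} J.Sirignano, K.Spiliopoulos. Mean field analysis of neural networks: a central limit theorem. \emph{Stochastic Process. Appl.} 130, 2020.

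\bibitem{vdV} A.van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
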